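# Sharp Worst-Case Sparsity of the Non-Convex $\ell_p-\ell_q$ Penalty in Multiple Kernel Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $\ell_p-\ell_q$ penalty, with $0<p<1$ and $1\le q\le2$, is meant to make $T$ related tasks select few common kernels. We determine how many it selects in the worst case. Let $n$ bound the rank of the sum of the Gram matrices on the pooled inputs; for tasks with common inputs, $n$ can be taken to be the sample size. The classical bound is $nT$. We prove that the largest number of kernels in a global minimizer, over all kernel families and all losses, has the exact order**
$$nD\log(2D),\qquad D=\min\{T^{\theta},\,n^{\theta/(1-\theta)}\},\qquad \theta=\frac{p(2-q)}{q(2-p)},$$
**with constants depending only on $p$ and $q$. This order is attained with the square loss and with the hinge loss. A deterministic algorithm prunes any solution to this size in polynomially many real operations, without changing its training predictions or increasing its penalty. For $q>1$, every local minimizer has at most $\frac{2-p}{1-p}n^{\lceil q/(2q-2)\rceil}$ kernels, whatever $T$. The exponent is optimal for $q\ge4/3$, and the constant is asymptotically optimal for $q=2$.**

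***Index Terms*—Multi-task learning, multiple kernel learning, non-convex penalty, sparsity, representer theorem**

## I. INTRODUCTION

A standard way of relating several learning tasks is to require that their decision functions use the same few features or kernels. This is usually enforced through a convex $\ell_1-\ell_2$ penalty [2], [3]. Rakotomamonjy, Flamary, Gasso and Canu [1] proposed the larger family of $\ell_p-\ell_q$ penalties. In their approach, $q$ sets the coupling between the tasks, and $p<1$ is expected to give sparser models. Their experiments support this expectation: on protein localization problems, the non-convex penalty keeps about half as many kernels at the same accuracy.

The usual dimension count does not reveal any such effect. With $T$ tasks on $n$ common inputs there are $nT$ predictions, and one obtains a bound of $nT$ kernels, whatever $p$ and $q$. This bound would also hold if the tasks shared nothing. It is thus natural to ask how much sparsity the non-convex penalty guarantees, and how the two exponents interact.

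In this paper, we answer this question for global minimizers, up to constant factors and over the whole range $0<p<1$, $1\le q\le 2$. The two exponents act through a single number $\theta\in[0,1)$. For $q<2$, the worst-case number of kernels grows as $nT^\theta\log T$ and then saturates at $n^{1/(1-\theta)}\log n$. For $q=2$ it is of order $n$. The upper bound makes no assumption on the kernels or the loss, and it comes with a pruning algorithm that can follow any solver.

Since non-convex solvers usually aim at local minimizers, we bound these too. For $q=2$ none has more than $\frac{2-p}{1-p}n$ kernels, whereas the convex penalty may need a number quadratic in $n$. As a consequence, weight decay leaves at most $4n$ active units in a squared-ReLU layer at every local minimizer, whatever the number of outputs.

The next section presents the framework and earlier bounds. Section III proves the upper bounds, and Section IV constructs problems showing their sharpness. Section V concludes, and two auxiliary proofs are given in the appendix.

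## II. KERNEL SELECTION FRAMEWORK

### A. Framework

We are given $T$ tasks and $M$ reproducing kernel Hilbert spaces $\mathcal H_k$. Task $t$ uses the decision function $\sum_k f_{t,k}+b_t$, with $f_{t,k}\in\mathcal H_k$.

Let $\Phi_k$ evaluate a function of $\mathcal H_k$ at the pooled inputs of all tasks, so that $K_k=\Phi_k\Phi_k^*$ is the Gram matrix. We assume $\operatorname{rank}\sum_kK_k\le n$, and we regard all the $\Phi_k$ as maps into $\mathbb R^n$. The *predictions* of $f=(f_{t,k})$ are the vectors $F_t=\sum_k\Phi_kf_{t,k}$. The learning problem is
$$\min_{f,b}\ \mathcal L(F_1,\dots,F_T,b)+\Omega(f),\tag{1}$$
where
$$\Omega(f)=\sum_{k=1}^Ma_k^p,\qquad a_k=\|f_{\cdot,k}\|_q=\Big(\sum_t\|f_{t,k}\|^q\Big)^{1/q}.$$

The loss $\mathcal L$ includes the trade-off parameter. It is an arbitrary function with values in $\mathbb R\cup\{+\infty\}$, and minimizers are required to have a finite objective. This covers the hinge loss and the heterogeneous losses of [1], as well as exact interpolation. Kernel $k$ is *active* if $a_k>0$.

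Throughout, $0<p<1$ and $1\le q\le2$. We set
$$r=\frac p{2-p},\qquad \theta=2r\Big(\frac1q-\frac12\Big),\qquad D=\min\{T^\theta,n^{\theta/(1-\theta)}\}.$$
Note that $\theta\le r<p$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $q$ and may change from line to line. The pseudo-inverse of $B$ is written $B^+$.

### B. Known bounds on the number of kernels

Suppose that more than $nT$ kernels are active. Their contributions to the predictions are then linearly dependent, so some nontrivial rescaling $f_{\cdot,k}\mapsto(1+sc_k)f_{\cdot,k}$ preserves the predictions. Since $\Omega$ is strictly concave in $s$, the point is not a local minimizer. Arguments of this type are classical, both for convex problems [4], [5] and for single-task $\ell_p$ problems [6], [7].

The same argument bounds the number of kernels by the total number of training examples. Our results therefore matter when the tasks share inputs or when the features are linearly dependent. This includes multiclass, multi-label and multi-output problems, and the multiple measurement problem of Cotter et al. [8].

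Bounds that do not depend on $T$ are known for the $\ell_1-\ell_2$ penalty, mostly in the language of ReLU networks with weight decay. Jacot et al. [9] showed that $n(n+1)$ units suffice and that about $n^2/4$ may be necessary. Shenouda et al. [10] refined the upper bound to a product of ranks, which is at most $n^2$. Related questions on computing operator norms approximately with few vectors arise in Banach space theory [11]. Statistical sparsity bounds such as those of [12] are of a different kind, as they assume a sparse truth and a well-conditioned design.

Our proofs borrow three ideas. Halving a representation by random signs goes back to Talagrand [13]. Proposition 2 extends a column selection result of [14], [15] to matrices of any rank. Projecting a Gaussian vector on a convex body of large measure is a device of Rothvoss [16]. What is new is the use of concavity to pay for an exact correction of the predictions, the treatment of kernels of very different sizes, and the bounds for local minimizers.

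## III. UPPER BOUNDS ON THE NUMBER OF KERNELS

### A. Global minimizers

The following proposition is our main result.

*Proposition 1:* Let $0<p<1$ and $1\le q\le2$.

1. Every global minimizer of (1) has at most $CnD\log(2D)$ active kernels.
2. From any $f$ given by kernel expansions on the inputs, Algorithm 1 computes $f'$ with the same predictions, with $\Omega(f')\le\Omega(f)$, and with at most $CnD\log(2D)$ active kernels. It is deterministic and uses polynomially many real operations, where powers and integer parts of logarithms count as single operations.
3. For all $n$ and $T$, there is a problem with rank-one kernels, rank at most $n$ and at most $T$ tasks, all of whose global minimizers have at least $cnD\log(2D)$ active kernels. The loss can be exact interpolation, or the square or hinge loss with a sufficiently large weight.

For example, with $p=1/2$ and $q=1$ the worst case has order $nT^{1/3}\log(2T)$ up to $T=n^{3/2}$, and order $n^{3/2}\log(2n)$ afterwards. We prove the first two parts now and the third in Section IV.

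### B. A pruning algorithm

The algorithm deletes some kernels, doubles others, and restores the predictions through a set of $2n$ kernels. This set is provided by the next statement, where $B_I=\sum_{k\in I}B_k$.

*Proposition 2:* Let $(B_k)_{k\in A}$ be $N>2n$ positive semidefinite $n\times n$ matrices. Greedy deletion finds $J\subset A$ with $|J|=2n$ such that $B_J$ has the same range as $B_A$ and $\operatorname{tr}(B_J^+B_A)\le N$.

*Proof:* See Appendix A. ∎

An active kernel has *scale* $i\in\mathbb Z$ if $2^i\le a_k<2^{i+1}$. Let $A$ be a set of $N>4n$ active kernels, and let $N_{\max}$ be the largest number of them that have a common scale. Put
$$c_p=1-2^{p-1},\qquad \tau=\min\{T,N_{\max}\}^{1/q-1/2},\qquad \kappa=\frac{c_p}{16\tau^2}.$$
Given $\gamma\in[0,1]$, apply Proposition 2 to $B_k=a_k^{2\gamma}K_k$ and define
$$P_{jk}=(a_ja_k)^\gamma\,\Phi_j^*B_J^+\Phi_k\qquad(j\in J,\ k\in A).$$
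Bounding operator norms by Hilbert–Schmidt norms gives
$$\sum_{j,k}\|P_{jk}\|^2\le\operatorname{tr}(B_J^+B_A)\le N.\tag{2}$$

Let $E_i$ be the set of kernels of scale $i$ in $A\setminus J$. For signs $(\varepsilon_k)_{k\in E_i}$, a *move* multiplies $f_{t,k}$ by $1+\varepsilon_k$ for $k\in E_i$, and adds to $f_{t,j}$, for $j\in J$, the correction
$$u_{t,j}=-\sum_{k\in E_i}\varepsilon_k(a_j/a_k)^\gamma P_{jk}f_{t,k}.$$
Since $B_JB_J^+\Phi_k=\Phi_k$, a move preserves all predictions. It changes $\Omega$ by at most
$$\Psi=\sum_{k\in E_i}\big((1+\varepsilon_k)^p-1\big)a_k^p+\sum_{j\in J}\big((a_j+\|u_{\cdot,j}\|_q)^p-a_j^p\big).$$
If $\Psi<0$, some sign equals $-1$. The move then deletes a kernel, and it activates no new one.

Only few sign vectors are needed. We take $|E_i|$ non-constant columns of a Sylvester–Hadamard matrix of order at most $2|E_i|$, and let $\varepsilon$ run over the rows. For a uniformly drawn row, the signs are unbiased and pairwise independent.

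---

**Algorithm 1** $\ell_p-\ell_q$ pruning.

**repeat**

1. List the pairs $(A,0)$, where $A$ consists of all active kernels of one scale.
2. Add the pair $(A,\gamma_*)$, where $A$ is the whole active set and $\gamma_*=(1-p)/\log_2(1/\kappa)$.
3. For each listed pair with $|A|>4n$, compute $\Psi$ for all its moves.
4. If some move has $\Psi<0$, apply one such move.

**until** no move has $\Psi<0$

---

At most $M$ moves are applied, so the number of operations is polynomial. It remains to count the kernels at termination.

*Proposition 3:* Suppose that no move of a pair $(A,\gamma)$ has $\Psi<0$, and write $x_{ji}=a_j/2^i$. Then
$$\frac{c_pN}4\le\sum_{j\in J}\ \sum_{i:\,E_i\ne\emptyset}\min\big\{\kappa^{-r}x_{ji}^{2\gamma r},\ \kappa^{-1}x_{ji}^{2(\gamma+p-1)}\big\}.\tag{3}$$

*Proof:* For vectors $v_{t,k}$ in a Hilbert space, Jensen's inequality and pairwise independence give
$$\mathbb E\Big\|\sum_{k\in E_i}\varepsilon_kv_{\cdot,k}\Big\|_q\le\Big(\sum_t\Big(\sum_k\|v_{t,k}\|^2\Big)^{q/2}\Big)^{1/q}\le\tau\Big(\sum_k\|v_{\cdot,k}\|_q^2\Big)^{1/2}.\tag{4}$$
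The last step holds with the factor $T^{1/q-1/2}$, by Hölder's inequality in $t$ and $\|\cdot\|_2\le\|\cdot\|_q$. It also holds with the factor $|E_i|^{1/q-1/2}$, by subadditivity of $s^{q/2}$ and Hölder's inequality in $k$.

Put $z_{ji}=2\tau(\sum_{k\in E_i}\|P_{jk}\|^2)^{1/2}$. By (4), the corrections at scale $i$ satisfy $\mathbb E\|u_{\cdot,j}\|_q\le2^iz_{ji}x_{ji}^\gamma$. We also have
$$\mathbb E(1+\varepsilon_k)^p=1-c_p,\qquad (a+u)^p-a^p\le\min\{u^p,a^{p-1}u\}.$$
Dividing the inequality $\mathbb E\Psi\ge0$ by $2^{ip}$ therefore yields
$$c_p|E_i|\le\sum_{j\in J}\min\big\{(z_{ji}x_{ji}^\gamma)^p,\ z_{ji}x_{ji}^{\gamma+p-1}\big\}.$$

Now use the elementary inequalities
$$yz^p\le\kappa z^2+\kappa^{-r}y^{2/(2-p)},\qquad yz\le\kappa z^2+y^2/\kappa,$$
and sum over $i$. The left side becomes $c_p(N-2n)\ge c_pN/2$. By (2), the terms $\kappa z_{ji}^2$ add up to at most $4\kappa\tau^2N=c_pN/4$. This proves (3). ∎

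*Proof of Proposition 1, parts 1 and 2:* A global minimizer admits no move with $\Psi<0$. Hence it suffices to consider a point at which the algorithm stops.

First let $A$ be one scale, with $N$ kernels, and take $\gamma=0$. Either $N\le4n$, or (3) applies with a single value of $i$. In both cases,
$$N\le Cn\tau^{2r}=Cn\min\{T,N\}^\theta.$$
In particular, every scale has at most $Cn^{1/(1-\theta)}$ kernels.

Now let $A$ be the whole active set, and assume $N>4n$. The previous step gives $\tau^{2r}\le CD$. Put $X=\kappa^{-1/(1-p)}$. Then $X^{\gamma_*}=2$ and $\gamma_*\le(1-p)/2$.

For fixed $j$, the numbers $x_{ji}$ lie in a geometric progression of ratio 2. Using the first term of the minimum, those with $x_{ji}\le X$ contribute to (3) at most
$$\frac{4^r\kappa^{-r}}{1-2^{-2\gamma_*r}}\le C\kappa^{-r}\log(1/\kappa).$$
Using the second term, the others contribute at most $\kappa^{-1}\sum_{x_{ji}>X}x_{ji}^{-(1-p)}\le C$. Consequently,
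$$N\le Cn\tau^{2r}\log(2\tau)\le CnD\log(2D).\qquad∎$$

### C. Local minimizers

Pruning moves are not small, so local minimizers require another argument. We show that each active kernel must use a fixed amount of leverage, and that the total amount available does not depend on $T$.

*Proposition 4:* Let $0<p<1$, $1<q\le2$ and $q'=q/(q-1)$. Every local minimizer of (1) has at most
$$\frac{2-p}{1-p}\;n^{\lceil q'/2\rceil}$$
active kernels.

*Proof:* Discard the inactive kernels. We only use that $f$ locally minimizes $\Omega$ among the families with the same predictions. With the convention $0^0=1$, put
$$\omega_{t,k}=\frac{\|f_{t,k}\|^q}{a_k^q},\qquad d_{t,k}=a_k^{q-p}\|f_{t,k}\|^{2-q},\qquad G_t=\sum_kd_{t,k}K_k.$$
Thus $\sum_t\omega_{t,k}=1$. When $f_{t,k}\ne0$, let
$$e_{t,k}=f_{t,k}/\|f_{t,k}\|,\qquad \ell_{t,k}=d_{t,k}\langle\Phi_ke_{t,k},G_t^+\Phi_ke_{t,k}\rangle.$$
The average leverage of kernel $k$ is $\bar\ell_k=\sum_t\omega_{t,k}\ell_{t,k}$. Here and below, terms with $\omega_{t,k}=0$ are omitted.

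*Step 1: each $\bar\ell_k$ is at least $(1-p)/(2-p)$.* Fix $k$. Let $\Pi_t$ be the orthogonal projection of $\bigoplus_j\mathcal H_j$ on the null space of the map $(h_j)\mapsto\sum_j\sqrt{d_{t,j}}\,\Phi_jh_j$. Regard $e_{t,k}$ as an element of this direct sum. Then
$$\|\Pi_te_{t,k}\|^2=\langle e_{t,k},\Pi_te_{t,k}\rangle=1-\ell_{t,k}.$$

Consider the direction $\Delta_{t,j}=\sqrt{\omega_{t,k}d_{t,j}}\,(\Pi_te_{t,k})_j$, taken to be zero if $f_{t,k}=0$. It preserves the predictions, and it vanishes wherever $d_{t,j}=0$. Hence $s\mapsto\Omega(f+s\Delta)$ is twice differentiable at 0. Its second derivative, divided by $p$, equals
$$\sum_j\bigg[\sum_t\frac{\|\Delta_{t,j}\|^2-(2-q)\langle e_{t,j},\Delta_{t,j}\rangle^2}{d_{t,j}}-\frac{q-p}{a_j^p}\Big(\sum_t\frac{\langle f_{t,j},\Delta_{t,j}\rangle}{d_{t,j}}\Big)^2\bigg],$$
where the sums run over $d_{t,j}>0$ and the term with $e_{t,j}$ is absent if $q=2$.

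This quantity is nonnegative. Drop the subtracted terms for $j\ne k$, and use $\|f_{t,k}\|^2/d_{t,k}=a_k^p\omega_{t,k}$. With $y=1-\bar\ell_k$, we obtain
$$0\le y-(2-q)\sum_t\omega_{t,k}(1-\ell_{t,k})^2-(q-p)y^2\le y-(2-p)y^2,$$
the last step being Jensen's inequality. Thus $y\le1/(2-p)$, as claimed.

*Step 2: $\sum_k\bar\ell_k\le n^{\lceil q'/2\rceil}$.* Put
$$Y_j=a_j^{1-p}\Phi_j,\qquad\mu_j=a_j^p,\qquad g_{t,j}=\omega_{t,j}^{1/q'},$$
so that $G_t=\sum_j\mu_jg_{t,j}^{q'-2}Y_jY_j^*$. Since $q>1$, the penalty is differentiable at $f$. The first-order condition provides multipliers $\alpha_t\in\mathbb R^n$ such that
$$Y_j^*\alpha_t=g_{t,j}e_{t,j}\quad\text{for all }t,j,$$
the right side being zero when $f_{t,j}=0$.

Let $m=\lceil q'/2\rceil-1$, and define
$$Z_j=Y_j^{\otimes(m+1)},\qquad \mathbb G=\sum_j\mu_jZ_jZ_j^*,\qquad\zeta_k=\mu_k\operatorname{tr}(Z_k^*\mathbb G^+Z_k).$$
We have $\sum_k\zeta_k=\operatorname{rank}\mathbb G\le n^{m+1}$. It therefore suffices to prove $\bar\ell_k\le\zeta_k$.

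Fix $k$, and set $v_t=\mu_kg_{t,k}^{q'-2}G_t^+Y_ke_{t,k}$. Then $\langle Y_k^*v_t,e_{t,k}\rangle=\ell_{t,k}$, and computing $\langle v_t,G_tv_t\rangle$ gives
$$\sum_j\mu_j\Big(\frac{g_{t,j}}{g_{t,k}}\Big)^{q'-2}\|Y_j^*v_t\|^2=\mu_k\ell_{t,k}.\tag{5}$$
Consider the operator
$$V=\sum_t\omega_{t,k}\big[(\alpha_t/g_{t,k})^{\otimes m}\otimes v_t\big]\big(e_{t,k}^{\otimes(m+1)}\big)^*.$$
It satisfies $\operatorname{tr}(Z_k^*V)=\bar\ell_k$.

Let $\beta=2m+2-q'\in[0,2)$. The triangle and Cauchy–Schwarz inequalities give
$$\|Z_j^*V\|_{\rm HS}^2\le\Big[\sum_t\omega_{t,k}\Big(\frac{g_{t,j}}{g_{t,k}}\Big)^\beta\Big]\Big[\sum_t\omega_{t,k}\Big(\frac{g_{t,j}}{g_{t,k}}\Big)^{q'-2}\|Y_j^*v_t\|^2\Big].$$
The first bracket equals $\sum_t\omega_{t,k}^{1-\beta/q'}\omega_{t,j}^{\beta/q'}$, which is at most 1 by Hölder's inequality. Multiplying by $\mu_j$, summing over $j$ and using (5), we get $\operatorname{tr}(V^*\mathbb GV)\le\mu_k\bar\ell_k$.

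Finally, the range of $Z_k$ lies in that of $\mathbb G$, so Cauchy–Schwarz yields
$$\bar\ell_k^{\,2}\le\operatorname{tr}(Z_k^*\mathbb G^+Z_k)\operatorname{tr}(V^*\mathbb GV)\le\zeta_k\bar\ell_k.$$
This proves Step 2, and the two steps together give the bound. ∎

For the hinge loss and $q=2$, one can replace $n$ by the number of inputs that lie exactly on the margin of some task. Indeed, the loss is locally affine in the other predictions. Step 1 thus applies with $\Phi_k$ restricted to these inputs, and Step 2 uses no multipliers when $m=0$.

### D. A consequence for weight decay

Consider a layer $x\mapsto\sum_kv_k\varphi(u_k,x)\in\mathbb R^T$ of a feedforward network, evaluated on $n$ input vectors. Suppose that $\varphi(su,x)=s^m\varphi(u,x)$ for all $s\ge0$, with $m>1$. Squared ReLU units and ReLU-gated linear units have $m=2$.

*Proposition 5:* Suppose that the training objective depends on the parameters of this layer only through its $n$ outputs and an additive term $\lambda\sum_k(\|u_k\|^2+\|v_k\|^2)$, with $\lambda>0$. At every local minimizer, at most $\frac{2m}{m-1}n$ units have nonzero parameters.

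*Proof:* If one of $u_k,v_k$ vanishes, so does the other, since otherwise it could be shrunk. For the remaining units, the rescaling $(su_k,s^{-m}v_k)$ preserves the outputs, and the penalty is strictly convex in $\log s$. Each unit is therefore optimally scaled.

The penalty of an optimally scaled unit is a fixed multiple of $\|w_k\|^p$, where $w_k=\|u_k\|^mv_k$ and $p=2/(m+1)$. Once the direction of $u_k$ is fixed, the optimally scaled parameters depend continuously on $w_k$. Hence $(w_k)$ locally minimizes the $\ell_p-\ell_2$ penalty at fixed predictions, for the features $\varphi(u_k/\|u_k\|,\cdot)$. Proposition 4 applies, and $\frac{2-p}{1-p}=\frac{2m}{m-1}$. ∎

The condition $m>1$ is needed, since ReLU layers can require quadratically many units [9].

## IV. WORST-CASE PROBLEMS

All our examples use linear kernels $\langle v,x_k\rangle\langle v',x_k\rangle$ with $x_k\in\mathbb R^n$. Each $f_{t,k}$ is then a scalar $w_{t,k}$. Except in Section IV-B, the problem is interpolation:
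$$\min_w\ \sum_k\|w_{\cdot,k}\|_q^p\quad\text{subject to}\quad\sum_kw_{t,k}x_k=U_t\ \text{ for all }t.\tag{6}$$

### A. Global minimizers

Assume $q<2$ and let $T$ be large. We first build an instance of dimension about $T^{1-\theta}$ that needs $cT\log T$ features. The idea is to give each task one feature of its own at each of $\nu$ scales, and to show that sharing never pays.

Let $K_0\ge1$ and $\beta\in(0,1)$ be constants to be chosen, and put
$$n_0=\lceil K_0T^{1-\theta}\rceil,\quad h=\lfloor c_0n_0\rfloor,\quad R=\lceil T^{1-\theta/2}\rceil,\quad\nu=\lfloor\beta\log_2T\rfloor,\quad M=\nu T.$$
Also set $\epsilon=(1/p-1)/2$ and $\lambda_j=(j/h)^\epsilon$. The constant $c_0$ comes from the next statement.

*Proposition 6:* There is $c_0>0$, depending only on $p$, such that for large $T$ there are vectors $x_1,\dots,x_M\in\mathbb R^{n_0}$ with the following property. For every ordering $\sigma$ of the indices, there is an exceptional set of at most $4R$ indices, containing $\sigma(1),\dots,\sigma(R)$, such that every other index $k$ admits a vector $z$ with
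$$\langle z,x_k\rangle\ge n_0/16,\qquad\langle z,x_{\sigma(j)}\rangle=0\quad(j\le h),$$
$$|\langle z,x_{\sigma(j)}\rangle|\le2\sqrt{n_0}\,\lambda_j\quad(j>h,\ \sigma(j)\ne k).$$
Independent standard Gaussian vectors have this property with positive probability.

*Proof:* See Appendix B. ∎

Index these features by pairs $(t,i)$ with $1\le t\le T$ and $0\le i<\nu$, and take
$$U_t=\sum_i2^{-i}x_{(t,i)}.$$
We may assume that all features and targets are nonzero. This formula defines a feasible point $w^0$, whose penalty is $\Omega_0=T\sum_i2^{-ip}\le CT$.

Let $w$ be a global minimizer. Choose $\sigma$ so that the norms $a_{(j)}=\|w_{\cdot,\sigma(j)}\|_q$ are nonincreasing, and define
$$\Lambda=\sum_{j\le R}a_{(j)}^p,\qquad \delta_t=\frac{32}{\sqrt{n_0}}\Big(\sum_{j>h}\lambda_j|w_{t,\sigma(j)}|+2\lambda_M\Big),\qquad\bar\delta=\frac1T\sum_t\delta_t.$$
For a non-exceptional $k=(t,i)$, take the inner product of its vector $z$ with the identity $\sum_l(w_{t,l}-w^0_{t,l})x_l=0$. Since $\sum_lw^0_{t,l}\le2$, this gives
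$$|w_{t,k}-2^{-i}|\le\delta_t.\tag{7}$$
We now bound $\bar\delta$ and $\Lambda$ in terms of each other.

*Deviating from $w^0$ is expensive.* We have $a_{(j)}\le(\Lambda/j)^{1/p}$ for $j\le R$, and $a_{(j)}\le(\Omega_0/j)^{1/p}$ for all $j$. Moreover, $\|\cdot\|_1\le T^{1-1/q}\|\cdot\|_q$, and $\sum_{j>l}\lambda_jj^{-1/p}\le(hl)^{-\epsilon}/\epsilon$ for every $l\ge1$. Therefore
$$\bar\delta\le CT^{1/p-1/q}n_0^{1/2-1/p}\Big[(\Lambda/T)^{1/p}+(h/R)^\epsilon\Big]+\frac{64\lambda_M}{\sqrt{n_0}}.$$

Since $(1-\theta)(1/p-1/2)=1/p-1/q$, the factor before the bracket is at most $\eta=CK_0^{1/2-1/p}$. For fixed $K_0$, we also have
$$h/R=O(T^{-\theta/2}),\qquad \lambda_M/\sqrt{n_0}=O\big((\log T)^\epsilon\, T^{(\theta/p-1)/2}\big).$$
As $0<\theta<p$, there is $c_1>0$, independent of $K_0$ and $\beta$, such that for large $T$
$$\bar\delta\le\eta(\Lambda/T)^{1/p}+T^{-c_1}.\tag{8}$$

*Deviating from $w^0$ saves little.* A non-exceptional feature $(t,i)$ is not among the $R$ largest. By (7), its penalty is at least
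$$(2^{-i}-\delta_t)_+^p\ge2^{-ip}-\min\{2^{-ip},2^{i(1-p)}\delta_t\}.$$
The sum over $i$ of this minimum is at most $C\delta_t^p$. Hence
$$\Omega_0\ge\Omega(w)\ge\Lambda+\Omega_0-4R-C\sum_t\delta_t^p,$$
and Jensen's inequality gives
$$\Lambda/T\le4R/T+C\bar\delta^{\,p}.\tag{9}$$

Choose $K_0$ so large that $\eta\le1$ and $C\eta^p\le1/2$, with $C$ as in (9). Then (8) and (9) imply
$$\bar\delta^{\,p}\le8R/T+2T^{-c_1p}.$$
For a small enough $\beta$ and large $T$, we thus have $\bar\delta\le T^{-2\beta}$. At least half of the tasks then satisfy $\delta_t\le2T^{-2\beta}<2^{-\nu}$. By (7), all their non-exceptional features are active. So $w$ has at least $\nu T/2-4R\ge cT\log T$ active features.

*Proof of Proposition 1, part 3, for interpolation:* Let $n$ and $T$ be arbitrary. If $q=2$, or if $\min\{T,n^{1/(1-\theta)}\}$ is below a suitable constant, then $D\le C$. One task, with the $n$ coordinate vectors as features and the target $(1,\dots,1)$, suffices in this case.

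Otherwise, let $T'\le T$ be the largest integer with $n_0(T')\le n$. Then $T'$ is large and $T'^\theta\ge cD$. Place $\lfloor n/n_0(T')\rfloor$ copies of the above instance, with $T'$ tasks, in orthogonal subspaces, and add their targets. Problem (6) separates over the copies. Every global minimizer therefore has at least $cnT'^\theta\log T'\ge cnD\log(2D)$ active features. ∎

### B. Square and hinge losses

We now complete the proof of Proposition 1. Take the instance just built. Let $\Omega_*$ be its optimal value, and let $N_0$ be the least number of active features in a minimizer. We replace the constraints by a loss with a large weight $B$.

- For the square loss, all tasks use as inputs $v$ the $n$ coordinate vectors and their opposites, with responses $\langle v,U_t\rangle$.
- For the hinge loss, task $t$ receives the examples $(v,+1)$ and $(-v,-1)$ for $v=U_t/\|U_t\|^2+Be$. Here $e$ runs over $0$, the vectors of an orthonormal basis of $U_t^\perp$, and their opposites.

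The second instance has many more than $n$ inputs, but both have rank at most $n$. By symmetry and convexity, a bias cannot decrease either loss.

Interpolants have zero loss. Any global minimizer $w^B$ therefore has both penalty and weighted loss at most $\Omega_*$. Suppose that, along a sequence $B\to\infty$, some such minimizers have fewer than $N_0$ active features, and pass to a convergent subsequence. Its limit $w$ also has fewer than $N_0$ active features.

The bound on the loss forces $\sum_kw_{t,k}x_k=s_tU_t$ with $s_t\ge1$. Dividing the coefficients of task $t$ by $s_t$ gives a minimizer of (6) with the same support, which is a contradiction. ∎

### C. Local minimizers

*Proposition 7:* Let $0<p<1$. Instances of (6) have local minimizers with the following numbers of active features:

1. for $q=2$, $(\rho+o(1))n$ along a sequence $n\to\infty$, for every $1<\rho<\frac{2-p}{1-p}$;
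2. for $1\le q<2$, $n(n-1)/2$;
3. for $q=1$ and $n=2$, any number.

*Proof:* 1) Let $N$ be large and odd. Form $S\subset\mathbb Z_N$ by including each set $\{s,-s\}$ independently with probability $1/\rho$. By the bounded differences inequality and a union bound, some outcome has $n=|S|=(1+o(1))N/\rho$ and at least $(1-o(1))N/\rho^2$ representations $s+s'$, with $s,s'\in S$, of every element of $\mathbb Z_N$.

The real circulant matrix $\Gamma_{kl}=n^{-1}\sum_{s\in S}e^{2\pi\mathrm i(k-l)s/N}$ factors as $X^\top X$, where $X\in\mathbb R^{n\times N}$ has unit columns $x_k$ and $XX^\top=(N/n)I$. The eigenvalues of its entrywise square $\Gamma\circ\Gamma$ are the representation counts multiplied by $N/n^2$. They are thus at least $1-o(1)$.

Take $T=n$ and $w^0_{\cdot,k}=x_k$, so that the target matrix is $U=(N/n)I$. For a feasible $w$ near $w^0$, put $d_k=\|w_{\cdot,k}\|_2^{2-p}$. Minimizing $\sum_k\|w_{\cdot,k}\|_2^2/d_k$ under the constraints, with $d$ fixed, shows that
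$$\Omega(w)\ge Q(d):=\frac p2\operatorname{tr}\big(U^\top(X\operatorname{diag}(d)X^\top)^{-1}U\big)+\Big(1-\frac p2\Big)\sum_kd_k^r.$$
At $d=\mathbf 1$, the function $Q$ equals $N=\Omega(w^0)$, its gradient vanishes, and its Hessian is
$$p\Big(\frac nN\,\Gamma\circ\Gamma-\frac{1-p}{2-p}I\Big).$$
This matrix is positive definite for large $N$, so $w^0$ is a local minimizer.

2) Take $T=n$ and the features $x_{\{i,j\}}=e_i+e_j$, where the $e_i$ are the coordinate vectors and $i<j$. Let $w^0_{t,\{i,j\}}$ equal 1 if $t\in\{i,j\}$ and 0 otherwise, and let $w^0$ define the targets. Split a feasible perturbation $\Delta$ into its parts on and off the support of $w^0$.

The inner product of the $t$-th constraint with $e_t$ shows that the entries of $\Delta_{\rm on}$ sum to zero. They therefore have no first-order effect on $\Omega$. The features used by any one task are linearly independent, so $\|\Delta\|=O(\|\Delta_{\rm off}\|)$. The penalty thus changes by at least $c\|\Delta_{\rm off}\|_q^q-O(\|\Delta_{\rm off}\|^2)$, which is positive for small $\Delta\ne0$.

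3) Take $T$ pairwise non-parallel unit vectors $x_t\in\mathbb R^2$, with $U_t=x_t$ and $w^0=I$. Let $\mu<1$ bound their absolute inner products. A feasible perturbation satisfies $|\Delta_{t,t}|\le\mu\sum_{k\ne t}|\Delta_{t,k}|$. It therefore changes $\Omega$ by at least $p(1-\mu)\sum_t\sum_{k\ne t}|\Delta_{t,k}|-O(\|\Delta\|^2)$, which is positive for small $\Delta\ne0$. ∎

Table I collects the results when the number of tasks is unrestricted.

**TABLE I.** Worst-case number of active kernels for fixed $0<p<1$, over all $M$ and $T$.

| Range of $q$ | Global minimizers | Local minimizers |
|---|---|---|
| $q=2$ | $\Theta(n)$ | at most $\frac{2-p}{1-p}n$, with optimal constant |
| $4/3\le q<2$ | $\Theta(n^{1/(1-\theta)}\log n)$ | $\Theta(n^2)$ |
| $1<q<4/3$ | $\Theta(n^{1/(1-\theta)}\log n)$ | $O(n^{\lceil q'/2\rceil})$ |
| $q=1$ | $\Theta(n^{1/(1-\theta)}\log n)$ | unbounded |

## V. CONCLUSION

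We have determined, up to constants depending on $p$ and $q$, how many kernels a global minimizer of the non-convex $\ell_p-\ell_q$ problem can select. At fixed rank, this number stays bounded as tasks and kernels are added. Among the exponents $1\le q\le2$, only $q=2$ makes it linear in the rank for all $T$, and in that case every local minimizer is equally sparse up to a constant. For $q=1$ and $4/3\le q<2$, local minimizers can be much denser than global ones. Algorithm 1 removes this excess from the output of any solver, including the reweighted scheme of [1].

These are worst-case statements about the unsmoothed penalty, and they do not say which kernels are selected. The exact order for local minimizers remains open when $1<q<4/3$. Since $1/(1-\theta)\to q'/2$ as $p\to1$, no exponent below $q'/2$ can hold there for all $p$.

## VI. APPENDIX

### A. Proof of Proposition 2

We work on the range of $B_A$. Let $I\subset A$ have more than $2n$ elements, with $B_I$ invertible, and put $\phi(I)=\operatorname{tr}(B_I^{-1}B_A)$. For $k\in I$, define
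$$l_k=\|B_I^{-1/2}B_kB_I^{-1/2}\|\in[0,1],\qquad\psi_k=\operatorname{tr}(B_I^{-1}B_kB_I^{-1}B_A)\ge0.$$
Then $\sum_kl_k\le n$ and $\sum_k\psi_k=\phi(I)$.

If $l_k<1$, the matrix $B_{I\setminus k}$ is invertible. The inequality $(1-s)^{-1}\le1+s/(1-l_k)$ on $[0,l_k]$ then gives
$$\phi(I\setminus k)\le\phi(I)+\frac{\psi_k}{1-l_k}.$$
Since $\sum_k(1-l_k)\ge|I|-n$, some $k$ with $l_k<1$ satisfies $\psi_k/(1-l_k)\le\phi(I)/(|I|-n)$. Deleting it multiplies $\phi$ by at most $(|I|-n+1)/(|I|-n)$.

Starting from $\phi(A)\le n$, the product telescopes, and
$$\phi(J)\le n\,\frac{N-n+1}{n+1}\le N.\qquad∎$$

### B. Proof of Proposition 6

Besides standard chi-square tail bounds, we use three facts about a standard Gaussian vector $g$.

- The probability that $g$ lies in an intersection of symmetric slabs is at least the product of their probabilities [17].
- For a closed set $Q$, $\Pr(g\in Q)\Pr(\operatorname{dist}(g,Q)\ge u)\le e^{-u^2/4}$ [18].
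- If $\psi$ is 1-Lipschitz and $\mathbb E\psi(g)=0$, then $\Pr(|\psi(g)|>u)\le2e^{-u^2/2}$ [19].

Let the $x_k$ be independent standard Gaussian vectors. All have norm at most $2\sqrt{n_0}$, except with probability $Me^{-cn_0}$.

Fix the prefix $\sigma(1),\dots,\sigma(R)$ and condition on its vectors. Let $E$ be the orthogonal complement of the first $h$ of them, and set
$$Q=\{z\in E:\ |\langle z,x_{\sigma(j)}\rangle|\le\lambda_j\|x_{\sigma(j)}\|\ \text{ for }h<j\le R\}.$$
By the first fact, the Gaussian measure of $Q$ in $E$ is at least
$$\prod_{j>h}\big(1-e^{-\lambda_j^2/2}\big)\ge\exp\Big(-2h\int_1^\infty e^{-s^{2\epsilon}/2}\,ds\Big)\ge e^{-n_0/128},$$
provided that $c_0\le1/2$ is small enough.

For $k$ outside the prefix, let $z_k$ be the point of $Q$ nearest to $x_k$. Except with probability $2e^{-cn_0}$, the projection of $x_k$ on $E$ has norm at least $\sqrt{n_0}/2$ and, by the second fact, lies within $\sqrt{n_0}/4$ of $Q$. As $Q$ is convex and contains 0, we then have
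$$\langle z_k,x_k\rangle\ge\|z_k\|^2\ge n_0/16.$$
The map $x_k\mapsto z_k$ is odd and 1-Lipschitz. By the third fact, every fixed $v$ satisfies
$$\Pr\big(|\langle z_k,v\rangle|>\lambda_R\|v\|\big)\le2e^{-\lambda_R^2/2}.$$

Call $k$ *bad* if $\langle z_k,x_k\rangle<n_0/16$, or if it has a *witness*, that is, an index $l\ne k$ outside the prefix with $|\langle z_k,x_l\rangle|>\lambda_R\|x_l\|$.

Suppose that there are $3R$ bad indices. Join each of them to one of its witnesses, if it has any. A graph that can be oriented with out-degrees at most one is 3-colorable. Hence some set $I$ of $R$ bad indices contains none of the witnesses chosen for its members.

Fix such a set $I$ and condition on all the vectors outside it. The events that $k\in I$ has $\langle z_k,x_k\rangle<n_0/16$ or a witness outside $I$ are then independent. Each has probability at most
$$2e^{-cn_0}+2Me^{-\lambda_R^2/2}\le M^{-3}$$
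for large $T$, because $n_0$ and $\lambda_R$ grow as positive powers of $T$, while $M\le T\log_2T$.

There are at most $M^{2R}$ choices of the prefix and of $I$. Thus, with probability at least $1-M^{-R}-Me^{-cn_0}>0$, all norms are at most $2\sqrt{n_0}$ and every prefix has fewer than $3R$ bad indices. We take the prefix and its bad indices as the exceptional set. Since $\lambda_j\ge\lambda_R$ for $j>R$, the vector $z_k$ has the required properties for every other $k$. ∎

## REFERENCES

[1] A. Rakotomamonjy, R. Flamary, G. Gasso, and S. Canu, "$\ell_p-\ell_q$ penalty for sparse linear and sparse multiple kernel multitask learning," *IEEE Trans. Neural Networks*, 2011.

[2] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, 2008.

[3] G. Obozinski, B. Taskar, and M. Jordan, "Joint covariate selection and joint subspace selection for multiple classification problems," *Statistics and Computing*, 2010.

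[4] C. Micchelli and M. Pontil, "Learning the kernel function via regularization," *J. Mach. Learn. Res.*, 2005.

[5] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, "On representer theorems and convex regularization," *SIAM J. Optim.*, 2019.

[6] B. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection," *IEEE Trans. Signal Processing*, 1999.

[7] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, 2010.

[8] S. Cotter, B. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Processing*, 2005.

[9] A. Jacot, E. Golikov, C. Hongler, and F. Gabriel, "Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity," *NeurIPS*, 2022.

[10] J. Shenouda, R. Parhi, K. Lee, and R. Nowak, "Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression," *J. Mach. Learn. Res.*, 2024.

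[11] W. Johnson and G. Schechtman, "Computing $p$-summing norms with few vectors," *Israel J. Math.*, 1994.

[12] K. Lounici, M. Pontil, A. Tsybakov, and S. van de Geer, "Taking advantage of sparsity in multi-task learning," *COLT*, 2009.

[13] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, 1990.

[14] F. de Hoog and R. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, 2007.

[15] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

[16] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, 2017.

[17] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[18] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, 1991.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
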